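# Online Algorithms for Integer Programs with Two Variables per Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constraints of a bounded integer program with $n$ variables arrive one at a time. Each has two variables, with coefficients of arbitrary signs, and the program stays feasible. An online algorithm starts at the lower bounds, must hold an integral solution after every arrival, and pays $w_i\ge0$ per unit change of $x_i$. For $0<\varepsilon\le1$ we give a randomized algorithm whose solution is always a $(2+\varepsilon)$-approximation for minimizing $\sum_i w_ix_i$. On every input fixed in advance, its expected total payment is $O(\varepsilon^{-1}\log^3(nU))$ times the offline optimum, where $U$ is the largest range size. This ratio does not depend on the number of constraints, on their coefficients or on the weights. The expected running time is pseudo-polynomial.

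The result extends to axis-convex constraints and monotone weight functions, and the competitive ratio extends to arbitrary starting points. Already for 0/1 variables every randomized algorithm has ratio $\Omega(\log n)$, and with three variables per constraint it has ratio $\Omega(n)$.

**Key words:** Integer Programming, Online Algorithm, Recourse, Local Ratio Technique, 2SAT, Nested Body Chasing.

## 1 Introduction

Our starting point is the work of Bar-Yehuda and Rawitz [3] on the problem

$$\begin{array}{lll}\text{(2VIP)}&\min\ \sum_{i=1}^n w_ix_i&\\ &\text{s.t. }\ a_kx_{i_k}+b_kx_{j_k}\ge c_k&\forall k\in\{1,\dots,m\}\\ &\qquad x_i\in\{\ell_i,\dots,u_i\}&\forall i\in\{1,\dots,n\}\end{array}$$

where $w,\ell\ge0$ and the coefficients have arbitrary signs. Let $U=\max_i(u_i-\ell_i)$, and assume $nU\ge2$. Gusfield and Pitt [12] gave a 2-approximation for the 0/1 case, which is minimum weight 2SAT. Hochbaum, Megiddo, Naor and Tamir [13] gave a pseudo-polynomial one for the general case. It was shown in [3] that the local ratio method for vertex cover [2], combined with propagation of bounds, suffices for all of 2VIP.

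The vertex cover algorithm has a property that these generalizations lack: it can treat the constraints as they arrive. We ask whether this is possible for 2VIP. Decisions must be revocable, since $x_1+x_2\ge1$ may be followed by either $x_1\le0$ or $x_2\le0$. We therefore charge for changes.

In *online 2VIP* the bounds and weights are known, and constraint $t$ is revealed at time $t$. The algorithm starts at $x^0=\ell$. At time $t$ it outputs an integral point $x^t$ that satisfies the bounds and the first $t$ constraints. Its *movement* is

$$\sum_{t=1}^m\sum_{i=1}^n w_i\,|x_i^t-x_i^{t-1}|.$$

Let $\mathrm{OPT}_t$ be the minimum of $\sum_iw_i(y_i-\ell_i)$ over the solutions $y$ of the first $t$ constraints. The best offline movement is $\mathrm{OPT}_m$, and an algorithm is *$c$-competitive* if its expected movement is at most $c\cdot\mathrm{OPT}_m$. **Throughout, the whole program is feasible and the input is fixed before the algorithm tosses its coins** (an oblivious adversary).

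If all constraints are covering constraints, the algorithm of Koufogiannakis and Young [15] is 2-competitive. It never has to lower a variable. With arbitrary signs, one new constraint can force a constant fraction of the variables to change, and later constraints can force them back.

The continuous analogue of our problem is nested convex body chasing [1, 11], where the best ratio is polynomial in the dimension [7]. Bhattacharya, Buchbinder, Levin and Saranurak [6] obtain a logarithmic ratio for fractional packing and covering constraints, even without nesting, if the packing constraints may be slightly violated. Fractional solutions do not settle our problem. The point $(\frac12,\dots,\frac12)$ satisfies the relaxation of every clause on two distinct variables, so it never has to move. Fluschnik [10] studies slowly changing 2SAT assignments in an offline model. We know of no earlier subpolynomial competitive ratio for online 2VIP, even with 0/1 variables.

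We present an $O(\varepsilon^{-1}\log^3(nU))$-competitive algorithm whose solution is a $(2+\varepsilon)$-approximation at all times. Under the Unique Games Conjecture the constant 2 cannot be lowered in polynomial time, even for offline vertex cover [14].

Section 2 shows how to maintain a solution of a growing 2SAT formula with few changes. Section 3 combines this with a local ratio routine and proves the main result for 0/1 variables. Section 4 passes to integer variables and to nonlinear constraints and weights. Section 5 contains lower bounds. The results are collected in Table 1.

**Table 1: Summary of Results**

| Problem | Guarantee | Source |
|---|---|---|
| Offline 2VIP | 2-approximation | [3, 13] |
| Online 2VIP, covering constraints only | 2-competitive | [15] |
| Online 2VIP, feasibility only | $O(nU\log^2(nU))$ expected unit changes | Theorems 1, 3 |
| Online 2VIP | $(2+\varepsilon)$-approximation, $O(\varepsilon^{-1}\log^3(nU))$-competitive | Theorems 2, 3 |
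| Online 2VIP, 0/1 variables | ratio $\Omega(\log n)$ | Theorem 5 |
| Three 0/1 variables per constraint | ratio $\Omega(n)$ | Theorem 6 |

## 2 Online Feasibility Algorithm

In this section and the next, $V$ is a set of $N\ge2$ Boolean variables, and $\Lambda=1+\ln N$. The input is a sequence $\varphi_1\subseteq\dots\subseteq\varphi_m$ of satisfiable 2CNF formulas. A step may add any number of clauses, and a unit clause is written $\lambda\vee\lambda$. We start at $x^0=0$.

Each variable $v$ has a *mass* $d_v$, which is the price of changing it. We write $d(X)=\sum_{v\in X}d_v$, and $d_\rho=d_v$ for the two literals $\rho$ of $v$. The total price of all changes is the *$d$-movement*.

**Definition 1:** A clause $\lambda\vee\lambda'$ gives arcs from $\neg\lambda$ to $\lambda'$ and from $\neg\lambda'$ to $\lambda$. At time $t$:

- $\rho$ *implies* $\lambda$, written $\rho\to\lambda$, if the arcs of $\varphi_t$ contain a possibly empty path from $\rho$ to $\lambda$;
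- $\rho$ *reaches* a variable $v$ if $\rho\to v$ or $\rho\to\neg v$;
- $\rho$ is *viable* if it does not imply $\neg\rho$.

**Observation 1:** Implications persist over time, and $\rho\to\lambda$ if and only if $\neg\lambda\to\neg\rho$. Hence a viable literal implies at most one literal of each variable. A literal that is true in a solution of $\varphi_t$ is viable at all times up to $t$.

Consider a list of viable literals such that every variable is reached by one of them. The list *generates* the assignment in which each variable takes the value implied by the first literal that reaches it. The next lemma is a form of the consistency property used by Even, Itai and Shamir [9] and in [3].

**Lemma 1:** The generated assignment satisfies the current formula.

**Proof:** Otherwise some arc leads from a true literal $\lambda$ to a false literal $\lambda'$. Let $\rho$ and $\rho'$ be the first listed literals that reach their respective variables. Then $\rho\to\lambda\to\lambda'$ and $\rho'\to\neg\lambda'\to\neg\lambda$. Each of $\rho,\rho'$ reaches both variables, so $\rho=\rho'$. This literal implies both $\lambda$ and $\neg\lambda$, contradicting viability. □

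We need a list in which the literal that decides a variable seldom changes. Random priorities have this effect when reachability sets only grow, as in the work of Cohen [8] (see also [5]). Here, however, a literal may come to decide many variables and then lose its viability, and this may happen repeatedly.

We therefore limit the mass that a literal may decide. A literal stays in use with probability inversely proportional to its load, much as in Luby's marking rule [16]. Variables that are left undecided pass to another level, where loads are counted afresh. We call the resulting structure a *cascade*.

A cascade runs over an interval of time, with positive masses. Its input, which must be independent of its own coins, is as follows.

- At each time it receives a set $R_1\subseteq V$ of variables to be decided.
- Some literals are *candidates*. A candidate may be *retired* at some time, and it then stays retired. It must be viable from the first appearance of its variable in $R_1$ until it is retired. A candidate that is never retired is *permanent*. The cascade is not told which candidates are permanent.

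Level $j=1,2,\dots$ stores a set $V_j$ of variables and a set $P_j$ of pairs (literal, variable). Both start empty and only grow. For each literal $\rho$ let

$$\mathrm{load}_j(\rho)=\sum_{v:(\rho,v)\in P_j}d_v,\qquad \mathrm{cap}_j(\rho)=\frac{2d_\rho}{\xi_{j,\rho}},$$

where the $\xi_{j,\rho}$ are independent and uniform in $(0,1]$, and are drawn once. A literal $\rho$ is *open* at level $j$ if it is an unretired candidate, its variable is in $V_j$, and $\mathrm{load}_j(\rho)\le\mathrm{cap}_j(\rho)$. Figure 1 shows one time step.

> **Routine *Cascade*$(R_1)$**
>
> For $j=1,2,\dots$, as long as $R_j\ne\emptyset$:
>
> 1. Add the variables of $R_j$ to $V_j$.
> 2. Add to $P_j$ every pair $(\rho,v)$ such that $\rho$ is a candidate whose variable is in $V_j$, $v\in R_j$, and $\rho$ reaches $v$.
> 3. Let $R_{j+1}$ consist of the variables of $R_j$ that are reached by no open literal of level $j$.
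>
> Return the open literals of these levels, ordered by level, and within a level by a fixed order.

*Figure 1: Routine Cascade.*

At all times $V_{j+1}\subseteq V_j$ and $P_{j+1}\subseteq P_j$. The evolution of $V_j$ and $P_j$ depends only on the input and on the coins of levels $1,\dots,j-1$.

**Definition 2:** A triple $(j,\rho,v)$ is *live* if $(\rho,v)\in P_j$ and $\rho$ is open at level $j$. The *charge* of a level is the sum of $d_v$ over its triples that are live at the end of at least one step.

A literal that ceases to be open at a level never reopens there. Hence each triple is live during a single interval of time.

**Observation 2:** Let $v\in R_1$, and let $j$ be the last level with $v\in R_j$. No open literal of an earlier level reaches $v$. The open literals of level $j$ that reach $v$ are exactly those in its live triples of level $j$. Thus the first live triple of $v$ decides its value. By Observation 1, if $v$ is in $R_1$ at two consecutive times and its value changes, then one of its triples has become live or ceased to be live.

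In the next two lemmas $V_j$, $P_j$ and $\mathrm{load}_j$ denote the values at the end of the run, and $\mu_j=\mathbb E\,d(V_j)$. We use the standard entropy bound

$$\sum_{v\in X}d_v\ln\frac{d(X)}{d_v}\le d(X)\ln N\qquad(X\subseteq V).\tag{1}$$

**Lemma 2:** The expected charge of level $j$ is at most $4\Lambda\mu_j$.

**Proof:** Condition on the earlier levels, and put $M=d(V_j)$. The contribution of a literal $\rho$ is its load at the last time it is open. This is at most $\min\{\mathrm{cap}_j(\rho),M\}$, whose expectation is at most

$$2\int_0^1\min\{d_\rho/\xi,\,M\}\,d\xi=2d_\rho\Big(1+\ln\frac M{d_\rho}\Big).$$

Sum over both literals of each variable in $V_j$, and apply (1). □

The next lemma is the main step. The sets $V_j$ need not shrink from one level to the next. However, when they do not, the loads of the permanent candidates do.

**Lemma 3:** Suppose that the variables of $V_1$ that have no permanent candidate have total mass at most $\eta$. Then for every $h\ge1$,

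$$\sum_{j=2}^{h+1}\mu_j\le(1+2\ln N)\,\mu_1+2h\eta .$$

**Proof:** Choose one permanent candidate for each variable that has one. Let $T_j$ be the set of chosen literals whose variables are in $V_j$. When a variable enters $V_j$, its candidates are paired with it. Therefore

$$d_\rho\le\mathrm{load}_j(\rho)\le d(V_j)\qquad(\rho\in T_j).\tag{2}$$

Fix $j$ and condition on the earlier levels. Say that $\rho\in T_j$ *survives* if $\mathrm{load}_j(\rho)\le\mathrm{cap}_j(\rho)$. These events are independent, with probabilities

$$p_\rho=\min\{1,\ 2d_\rho/\mathrm{load}_j(\rho)\}.$$

A surviving literal is open at level $j$ from the time its variable enters $V_j$ until the end of the run.

Fix $v\in V_j$. Let $\rho_1,\rho_2,\dots$ be the literals of $T_j$ that are paired with $v$ in $P_j$, in the order in which the pairs were added, with ties broken by the fixed order. Suppose that $(\rho_i,v)$ is added to $P_{j+1}$ at some time. At that time $(\rho_1,v),\dots,(\rho_i,v)$ are already in $P_j$, so all of $\rho_1,\dots,\rho_i$ reach $v$. Since $v\in R_{j+1}$, none of them is open at level $j$, and so none survives. Hence

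$$\mathbb E\sum_{i:\,(\rho_i,v)\in P_{j+1}}p_{\rho_i}\ \le\ \sum_i p_{\rho_i}\prod_{i'<i}(1-p_{\rho_{i'}})\ \le\ 1 .$$

A literal that does not survive has $p_\rho<1$, and thus $p_\rho=2d_\rho/\mathrm{load}_j(\rho)$. Multiply the last inequality by $d_v$, sum over $v\in V_j$, and remove the conditioning. This gives

$$\mathbb E\sum_{\rho\in T_{j+1}}d_\rho\,\frac{\mathrm{load}_{j+1}(\rho)}{\mathrm{load}_j(\rho)}\le\frac{\mu_j}2 .\tag{3}$$

Define

$$\Phi_j=\sum_{\rho\in T_j}d_\rho\ln\frac{\mathrm{load}_j(\rho)}{d_\rho}.$$

By (2) all its terms are nonnegative. By (1) and (2), $\Phi_1\le\mu_1\ln N$. Since $T_{j+1}\subseteq T_j$ and $\ln(1/z)\ge1-z$,

$$\Phi_j-\Phi_{j+1}\ge\sum_{\rho\in T_{j+1}}d_\rho\Big(1-\frac{\mathrm{load}_{j+1}(\rho)}{\mathrm{load}_j(\rho)}\Big).$$

The literals of $T_{j+1}$ have total mass at least $d(V_{j+1})-\eta$. So (3) yields

$$\mathbb E\Phi_j-\mathbb E\Phi_{j+1}\ge\mu_{j+1}-\eta-\mu_j/2 .$$

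Summing over $j=1,\dots,h$ we obtain

$$\mu_1\ln N\ge\frac12\sum_{j=2}^{h+1}\mu_j-h\eta-\frac{\mu_1}2,$$

as claimed. □

**Theorem 1:** For any masses $d\ge0$, a solution of a growing satisfiable 2CNF formula can be maintained with expected $d$-movement at most $32\Lambda^2d(V)$, in expected polynomial time. In particular, $O(N\log^2N)$ changes suffice in expectation.

**Proof:** We may assume $d(V)>0$. Add $d(V)/N$ to every mass, and let $D$ be the new total, which is twice the old one. Run one cascade with $R_1=V$ at all times. All literals are candidates, and a literal is retired when it ceases to be viable.

The true literals of a solution of $\varphi_m$ are permanent. Lemma 3 with $\eta=0$ therefore gives $\sum_{j\ge1}\mu_j\le2\Lambda D$. Every mass is at least $D/(2N)$, so the expected number of levels ever used is at most $4\Lambda N$. The bits of each $\xi_{j,\rho}$ can be drawn as comparisons require them. This proves the time bound.

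The returned list reaches every variable, and by Lemma 1 it generates a solution. By Observation 2 the movement is at most twice the total charge. This includes the first step, in which every variable gets a live triple. By Lemma 2 the expected movement is at most $2\cdot4\Lambda\cdot2\Lambda D$. □

## 3 From Feasibility to Competitiveness

We now have weights $w_v\ge0$, and $\mathrm{OPT}_t$ is the least weight of a solution of $\varphi_t$. Theorem 1 compares the movement with the total weight, which may be far larger than $\mathrm{OPT}_m$. It also says nothing about the weight of the solution.

The local ratio step of [3, 12] subtracts equal weights from a consequence of $v$ and a consequence of $\neg v$. It continues until one of the two literals has only consequences of weight zero. We shall call that literal the *guide* of $v$, and put only guides in the list. Online, the guide of a variable might change at every step. We prevent this by allowing the two sides to be slightly out of balance.

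Each variable $u$ has a residual weight $r_u$, initially $w_u$. Each literal $\rho$ has an account $a_\rho$, initially 0. To *pay $\gamma$ for $\rho$ on $u$*, where $\rho$ implies the positive literal $u$ and $0\le\gamma\le r_u$, means to lower $r_u$ by $\gamma$ and raise $a_\rho$ by $\gamma$. Let

$$\mathrm{debt}(\rho)=\sum_{u\in V:\ \rho\to u}r_u .$$

Any amount up to $\mathrm{debt}(\rho)$ can be paid for $\rho$ by spreading it over these variables. At the end of step $t$, let $A_t=\sum_\rho a_\rho$ and $Z_t=\{u:r_u=0\}$. The sets $Z_t$ grow, and $w(Z_t)\le A_t$.

Fix $0<\varepsilon\le1$ and put $\delta=\varepsilon/3$. At the start of step $t$ we choose *slacks* $\sigma_v(t)\ge0$ that are nondecreasing in $t$ and satisfy

$$\sum_v\sigma_v(t)\le\delta A_{t-1}.\tag{4}$$

We then call the routine of Figure 2 once for each variable. The guide $g(v)$ is initially $\neg v$. All choices here are made deterministically.

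> **Routine *Balance*$(v)$**
>
> 1. If a literal of $v$ is not viable, make the other literal the guide, pay its whole debt, and return.
> 2. Let $\rho=g(v)$. Pay $\min\{\mathrm{debt}(\rho),\ a_{\neg\rho}+\sigma_v(t)-a_\rho\}$ for $\rho$.
> 3. While both $\rho$ and $\neg\rho$ have positive debt:
>    - Choose $u,u'$ of positive residual weight with $\rho\to u$ and $\neg\rho\to u'$.
>    - Let $\gamma=\min\{r_u,r_{u'}\}$ if $u\ne u'$, and $\gamma=r_u/2$ otherwise.
>    - Pay $\gamma$ for $\rho$ on $u$, and $\gamma$ for $\neg\rho$ on $u'$.
> 4. If $\mathrm{debt}(\rho)>0$, set $g(v)\leftarrow\neg\rho$.

*Figure 2: Routine Balance.*

Each iteration of line 3 exhausts a residual weight, so there are at most $N$ iterations in the entire run. Payments never increase a debt. Hence at the end of each step every guide is viable and has no debt.

**Lemma 4:** $A_t\le(2+\varepsilon)\mathrm{OPT}_t$ for every $t$.

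**Proof:** Let $\rho$ be a literal of $v$. As long as $\neg\rho$ is viable,

$$a_\rho\le a_{\neg\rho}+\sigma_v(t).\tag{5}$$

Indeed, line 1 pays nothing for $\rho$ during this period, line 2 respects the bound, and line 3 preserves the difference of the two accounts. In particular, the amount in line 2 is nonnegative.

Let $y$ be an optimal solution of $\varphi_t$. A payment for a literal that is true in $y$ is made on a variable that is true in $y$. So the accounts of the true literals sum to at most $\mathrm{OPT}_t$. Inequality (5) applies to every false literal. Together with (4) this gives $A_t\le2\,\mathrm{OPT}_t+\delta A_t$. Finally, $2/(1-\delta)\le2+\varepsilon$. □

**Observation 3:** An assignment generated by a list of current guides is zero outside $Z_t$. By Lemmas 1 and 4 it is a $(2+\varepsilon)$-approximate solution.

**Definition 3:** A variable $v$ *switches* at time $t$ if $v\in Z_{t-1}$ and its guide changes in step $t$. The mass of this switch is $d_v$.

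**Lemma 5:** Let $I$ be an interval of steps that ends at time $t_1$, and let $\alpha>0$. Suppose that $\sigma_v(t)\ge\alpha d_v$ whenever $v$ switches at a time $t\in I$. Then the switches in $I$ have total mass at most $2d(Z_{t_1})+A_{t_1}/\alpha$.

**Proof:** Line 1 changes the guide of $v$ at most once, and afterwards the guide is fixed. When line 4 replaces $\rho$ by $\neg\rho$ at time $t$, line 2 has not cleared the debt of $\rho$, so $a_\rho-a_{\neg\rho}=\sigma_v(t)\ge0$. If line 4 next changes the guide at time $t'$, then $a_{\neg\rho}-a_\rho=\sigma_v(t')$. Hence at least $\sigma_v(t')$ was paid for $\neg\rho$ in between.

Thus all but at most two switches of $v$ in $I$ can be assigned disjoint payments for literals of $v$, each of amount at least $\alpha d_v$. Sum over $v\in Z_{t_1}$. □

A variable that switches has no permanent guide. Lemma 3 tolerates a small mass of such variables, so a cascade makes progress until the undecided mass is comparable to theirs. We hand the remainder to a second cascade, which is restarted more often, and so on. Restarting at geometric rates is a standard device, going back to Bentley and Saxe [4].

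The algorithm appears in Figure 3. It runs over an interval $[t_0,t_1]$ and is given masses and a number $D>0$ such that

$$d(Z_t)\le D\ \text{ for all }t\in[t_0,t_1],\qquad d_v\ge\frac D{2N}\ \text{ for all }v.\tag{6}$$

It uses cascades $C_0,\dots,C_\kappa$, where $\kappa=\lceil\log_2N\rceil$. All except $C_\kappa$ are cut off after $h=\lceil8\Lambda\rceil$ levels. To *restart* a cascade is to empty its sets and draw new coins. An *epoch* lasts from one restart until just before the next. In each epoch, the only candidate of $v$ is its guide at the first time $t$ of the epoch with $v\in Z_t$. This candidate is retired at the next switch of $v$.

> **Algorithm *Follow*** (step $t$, after the calls to *Balance*)
>
> 1. If $t=t_0$, restart all cascades. Otherwise find the least $k$, if any, for which the switches after the last restart time of $C_k$, up to and including time $t$, have mass greater than $D/2^{k+3}$. Restart $C_k,\dots,C_\kappa$.
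> 2. Run one step of $C_0$ on $Z_t$. For $k=1,\dots,\kappa$, run one step of $C_k$ on the set $R_{h+1}$ left by $C_{k-1}$, which is empty if $C_{k-1}$ stopped early.
> 3. Concatenate the returned lists, append all current guides, and output the generated assignment.

*Figure 3: Algorithm Follow.*

**Lemma 6:** Assume (6), and let $S$ be the mass of the switches in $(t_0,t_1]$. Algorithm *Follow* outputs $(2+\varepsilon)$-approximate solutions that are zero outside $Z_t$. Its expected $d$-movement in $(t_0,t_1]$ is $O((D+S)\Lambda^3)$, and it runs in expected polynomial time.

**Proof:** An unretired candidate is a current guide, so the first claim follows from Observation 3.

The epochs and candidates are deterministic. The sets given to $C_k$ depend only on the coins of $C_0,\dots,C_{k-1}$. After conditioning on those coins, we may apply Lemmas 2 and 3 to any epoch of $C_k$. By line 1 we can take $\eta=D/2^{k+3}$. For $k=\kappa$ this number is smaller than every mass, so we can take $\eta=0$. Below, $\mu_j$ is averaged over the earlier cascades as well.

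We claim that $\mu_1\le D/2^k$ in every epoch of $C_k$. For $k=0$ this is (6). Suppose that it holds for some $k<\kappa$. The sequence $\mu_j$ is nonincreasing, so Lemma 3 gives

$$\mu_{h+1}\le\frac{2\Lambda}h\,\mu_1+2\eta\le\frac D{2^{k+2}}+\frac D{2^{k+2}}=\frac D{2^{k+1}} .$$

Here $\mu_{h+1}$ is the expected mass of all variables that $C_k$ passes on during the epoch. Every epoch of $C_{k+1}$ lies within an epoch of $C_k$, so the claim follows.

By Lemma 2, an epoch of $C_k$ with $k<\kappa$ has expected charge at most $4\Lambda hD/2^k$. For $C_\kappa$, Lemma 3 gives $\sum_j\mu_j\le2\Lambda D/2^\kappa$. In both cases the expected charge of an epoch is $O(\Lambda^2D/2^k)$. The bound on $\sum_j\mu_j$ also gives the running time, as in Theorem 1.

Each time index $k'$ is selected in line 1, switches of mass more than $D/2^{k'+3}$ have occurred since its previous selection. So the number of epochs of $C_k$ is at most

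$$1+\sum_{k'\le k}2^{k'+3}S/D\le1+2^{k+4}S/D.$$

Each cascade therefore has expected total charge $O((D+S)\Lambda^2)$, and there are $O(\Lambda)$ cascades.

Finally, view the levels of all cascades as one sequence, and regard triples of different epochs as distinct. With probability one, every variable of $Z_t$ is decided at some level, so Observation 2 applies to it. A variable that enters $Z_t$ acquires its first live triple at that time. A variable outside $Z_t$ does not move. Hence the movement is at most twice the total charge. □

**Theorem 2:** For $0<\varepsilon\le1$ and weights $w\ge0$, there is an expected polynomial time online algorithm for growing satisfiable 2CNF formulas such that

1. $x^t$ is a solution of weight at most $(2+\varepsilon)\mathrm{OPT}_t$ for every $t$, and
2. the expected $w$-movement is $O(\varepsilon^{-1}\log^3N)\cdot\mathrm{OPT}_m$.

**Proof:** Use the slacks

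$$\sigma_v(t)=\frac\delta2\Big(w_v\cdot\mathbf 1[v\in Z_{t-1}]+\frac{A_{t-1}}N\Big).$$

They are nondecreasing, and they satisfy (4) because $w(Z_{t-1})\le A_{t-1}$.

While $A_t=0$, output the assignment generated by all the guides. It has weight zero, so the movement costs nothing. Divide the remaining time into *phases*. For a number $B=2^i$, $i\in\mathbb Z$, phase $B$ consists of the times with $B/2<A_t\le B$. In this phase run a new copy of *Follow* with

$$d_v=w_v+B/N,\qquad D=2B.$$

Condition (6) holds, and Lemma 6 gives the first claim.

At every time $t$ of the phase except its first, $A_{t-1}>B/2$. Hence $\sigma_v(t)\ge\delta d_v/4$ for all $v\in Z_{t-1}$, and Lemma 5 gives $S\le4B+4B/\delta$. The first move of the phase changes only variables of $Z_t$, so it costs at most $B$. By Lemma 6 the expected $w$-movement in the phase is $O(\varepsilon^{-1}\Lambda^3B)$.

The values $B$ of all phases sum to at most $4A_m$. By Lemma 4 this is at most $12\,\mathrm{OPT}_m$. The lengths of the numbers stay polynomial, since a common denominator grows by polynomially many bits per step. □

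## 4 Generalizations

The bounds above depend only polylogarithmically on the number of Boolean variables. We can therefore afford one Boolean variable for each value of an integer variable.

### 4.1 Integer Variables and Axis-Convex Constraints

Following [3], a set $C\subseteq\mathbb Z^2$ is *axis-convex* if any two of its points are joined within $C$ by a shortest lattice path. We allow constraints $(x_i,x_j)\in C$ for such sets, given by a membership test. These include linear inequalities.

We also replace $w_ix_i$ by a nonnegative nondecreasing function $\omega_i(x_i)$, and define

$$\mathrm{dist}(x,y)=\sum_i|\omega_i(x_i)-\omega_i(y_i)|.$$

The starting point $x^0$ may be any integral point with $\ell\le x^0\le u$. Movement is measured by $\mathrm{dist}$, and $\mathrm{OPT}_t$ is the distance from $x^0$ to the solutions at time $t$. The best offline movement is again $\mathrm{OPT}_m$. It is at least this by the triangle inequality, and one move to a nearest final solution attains it.

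**Lemma 7:** If $C$ is axis-convex and $(a,b)\in\mathbb Z^2\setminus C$, then one of the four closed axis-parallel quadrants with apex $(a,b)$ is disjoint from $C$.

**Proof:** Suppose that $C$ meets all four. A shortest path within $C$ between points of the two upper quadrants contains a point $(a,b')$ with $b'\ge b$. In the same way, $C$ contains a point $(a,b'')$ with $b''\le b$. The only shortest path between these two points passes through $(a,b)$, a contradiction. □

**Theorem 3:** Consider a feasible system of axis-convex constraints that is fixed in advance and revealed online, with monotone weight functions and any starting point.

1. An integral solution can be maintained with expected movement $O(\log^2(nU))\cdot\mathrm{dist}(\ell,u)$.
2. For $0<\varepsilon\le1$, an integral solution with $\mathrm{dist}(x^0,x^t)\le(2+\varepsilon)\mathrm{OPT}_t$ can be maintained with expected movement $O(\varepsilon^{-1}\log^3(nU))\cdot\mathrm{OPT}_m$. If $x^0=\ell$, then each $x^t$ is a $(2+\varepsilon)$-approximation for minimizing $\sum_i\omega_i(x_i)$.

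The expected running times are polynomial in $U$ and the input length.

**Proof:** We use the threshold encoding, which [13] attributes to Feder. For $\ell_i<a\le u_i$ introduce a Boolean variable $[x_i\ge a]$ of weight $\omega_i(a)-\omega_i(a-1)$. Add the clauses $[x_i\ge a+1]\Rightarrow[x_i\ge a]$. There are at most $nU$ variables, and the solutions of these clauses correspond to the integral points of the box. Under this correspondence, weighted Hamming distance equals $\mathrm{dist}$.

Within the box, the complement of a quadrant is a clause with at most two threshold literals. By Lemma 7, each arriving constraint is a conjunction of such clauses. They can be found in time polynomial in $U$.

Finally, replace each Boolean variable that is true at $x^0$ by its negation. The starting point becomes 0, and the weight of an assignment becomes its distance from $x^0$. Theorems 1 and 2 now apply. If $x^0=\ell$, the objective is $\mathrm{dist}(\ell,x)$ plus a nonnegative constant, so the approximation factor carries over. □

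### 4.2 Separate Prices for Movement

The price of changing a variable may be unrelated to its weight. For example, one may want a light solution and few changes. We state the Boolean case. It extends to integer variables by the same encoding.

**Theorem 4:** Let the weights $w\ge0$ be integers, let $d\ge0$ be any masses, and let $0<\varepsilon\le1$. A $(2+\varepsilon)$-approximate solution of a growing satisfiable 2CNF formula can be maintained with expected $d$-movement

$$O\big(\varepsilon^{-1}\log^3N\cdot\log(2+\mathrm{OPT}_m)\big)\cdot d(V).$$

**Proof:** Pad the masses as in Theorem 1, and let $D$ be their total. Use the slacks $\sigma_v(t)=\delta A_{t-1}d_v/D$ and a single copy of *Follow*. The first move costs at most $D$. By Lemma 6 it remains to bound the mass of the switches.

In a step with $A_{t-1}=0$, line 2 of *Balance* pays nothing. Any payment in such a step exhausts the weight of some variable. So the first positive value of $A_t$ is at least 1. Divide the steps into intervals according to whether $A_{t-1}$ is 0 or lies in $[B,2B)$, for $B=1,2,4,\dots$. By Lemma 4 there are $O(\log(2+\mathrm{OPT}_m))$ intervals.

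The switches in the last step of an interval have mass at most $D$. Consider its other steps. In the first interval no payment is made in these steps, so an abandoned guide never returns, and the switches have mass at most $D$. In a later interval, Lemma 5 with $\alpha=\delta B/D$ bounds their mass by $2D+2D/\delta$. Summing over the intervals proves the theorem. □

## 5 Lower Bounds

Both bounds below use 0/1 variables, unit weights and $x^0=0$, and hold regardless of running time. We describe random inputs. By averaging, each randomized algorithm has a fixed input on which its expected movement is at least as large.

**Theorem 5:** If $n$ is a power of two, every randomized algorithm for online 2VIP makes at least $\frac n4\log_2n$ expected changes on some input with $\mathrm{OPT}_m\le n/2$. Its competitive ratio is therefore at least $\frac12\log_2n$.

**Proof:** Start with $n$ blocks of one variable each. In round $k=0,\dots,\log_2n-1$, pair up the blocks and merge the pairs one at a time. To merge two blocks, take their first variables $x_i,x_j$. According to a fair coin, add either $x_i=x_j$ or $x_i+x_j=1$, written as two inequalities.

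Every block always has exactly two solutions, and they are complementary. With probability $1/2$ the current solution violates the new equation. In that case all $2^k$ variables of one of the two blocks must change. Round $k$ has $n/2^{k+1}$ merges, so its expected cost is at least $n/4$. One of the two final solutions has weight at most $n/2$. □

For three variables per constraint we use the following consequence of Spielman's construction [17]. There are constants $c,\gamma>0$ such that, for infinitely many $k$, some circuit with $k$ inputs and at most $ck$ XOR gates of fan-in two computes a binary code of minimum distance at least $\gamma k$.

**Theorem 6:** With three variables per linear inequality, every randomized online algorithm has competitive ratio $\Omega(n)$, for infinitely many $n$.

**Proof:** Take one variable for each input and each gate of such a circuit, so that $n\le(c+1)k$. Each gate is described by four clauses of at most three literals, and hence by four linear inequalities. Present these first. Then fix the inputs one at a time to independent random bits.

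Each new bit disagrees with the current solution with probability $1/2$. In that case the algorithm must move to a different codeword, which costs at least $\gamma k$. The expected movement is at least $\gamma k^2/2=\Omega(n^2)$, whereas $\mathrm{OPT}_m\le n$. □

For 0/1 variables and two variables per constraint, the best randomized ratio thus lies between $\Omega(\log n)$ and $O(\log^3n)$. We have not determined the exponent. Our analysis also does not cover an adversary who sees the current solution before choosing the next constraint.
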